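# PRECONDITIONING LINEAR INEQUALITIES WITH NONNEGATIVE WEIGHT MATRICES IN BLOCK-ITERATIVE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-iterative scheme of Censor and Elfving [*SIAM J. Matrix Anal. Appl.*, 24 (2002), pp. 40–58] for linear inequalities $Ax\le b$ admits any symmetric positive definite weight matrices with nonnegative entries, yet all its standard instances are diagonal. We ask whether the off-diagonal entries can serve as a preconditioner, and we prove three results for consistent systems. (i) If the relaxation may depend on the set of violated inequalities, they can. Every $m\times n$ matrix has a fixed cycle of at most $m^{2n}(2+\log\kappa)^{c(n)}$ weighted blocks that halves the distance to the solution set, for every right-hand side and starting point. Here $\kappa$ is the largest condition number of a set of independent rows, and the exponent $c(n)$ is not explicit. (ii) For a family of ill-conditioned matrices we find the exact number of nondiagonal weight matrices that this requires. It can be exponential in $n$, and with one matrix fewer the worst-case iteration count is at least of order $\kappa^2$. (iii) For the fully simultaneous method with one relaxation bound for all violated sets, off-diagonal entries improve the governing condition number by at most the sharp factor $2\pi$.

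**Key words.** block-iterative algorithms, linear feasibility problem, preconditioning, nonnegative weight matrices, surrogate constraints, component averaging

**AMS subject classifications.** 90C25, 90C05, 65F08

## 1. Introduction.

Censor and Elfving [6] placed Cimmino's method, the component averaging (CAV) method of [7], and their block versions in one scheme for linear inequalities. Each block carries a weight matrix, fixed in advance, from which the rows and columns of the currently satisfied inequalities are deleted at each step. Their convergence theorem allows off-diagonal entries, provided that these are nonnegative. Every example in [6] is diagonal.

The aim of this paper is to find out what the off-diagonal entries can do. For independent equations, the weight matrix $(AA^T)^{-1}$ removes all ill-conditioning. For inequalities, both the sign restriction and the deletion of rows stand in the way. We show that in fixed dimension, weights depending on $A$ alone nevertheless make the iteration count polylogarithmic in the condition number, under cyclic control. We also show that exponentially many nondiagonal matrices can be necessary. Finally, the simultaneous method gains at most a factor $2\pi$ if its relaxation bound ignores which inequalities are violated. These results describe the reach of the scheme. The cycle that we construct is long and is not proposed as a practical solver.

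The bounds known to us for projection methods with preassigned weights are polynomial in a condition measure such as Hoffman's constant [10]; see [1, 12, 13]. Momentum lowers the exponent [2], and Goffin [9] proved that the classical relaxation method is not polynomial in the input length. Briskman and Needell [4] discuss the difficulty of blocking inequalities. Other approaches use more than preassigned weights: surrogate constraint methods [17] may compute their weights from the iterate, Chubanov [8] derives new inequalities during the run, and the preconditioners of [14] change the variables. We know of no earlier study of the gain obtainable from the nondiagonal weights of [5, 6].

## 2. The block-iterative scheme: Motivation and review.

Let $A$ be a real $m\times n$ matrix with nonzero rows $a^i$, and put $r(x):=Ax-b$. Index sets used as subscripts select rows or principal submatrices. Let

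$$L_I:=\{x\mid r_I(x)\le0\},\qquad L:=\{x\mid r(x)\le 0\},$$

and assume throughout that $L\ne\emptyset$. We write $\|\cdot\|$ for the Euclidean norm, $d(\cdot,\cdot)$ for Euclidean distance, $\rho(\cdot)$ for the spectral radius, and $\mathbf 1$ for the vector of ones. By duality,

$$d(x,L_I)=\max\{\langle y,r(x)\rangle\mid y\ge0,\ \operatorname{supp}y\subseteq I,\ \|A^Ty\|\le1\}.\tag{2.1}$$

A *weight* is a pair $(B,M)$, where the *block* $B$ is a set of row indices and $M$ is a symmetric positive definite matrix with nonnegative entries, indexed by $B$.

ALGORITHM 2.1 (see [6, Algorithm 4.1]).

**Initialization:** *Choose weights $(B_t,M_t)$, $t=1,\dots,T$, and $x^0\in\mathbb R^n$.*

**Iterative Step:** *Let $(B,M)$ be the weight selected by the control, let $I:=\{i\in B\mid r_i(x^k)>0\}$, and compute*

$$x^{k+1}=x^k-A^Ty^k,\qquad y^k_I:=\lambda_kM_{II}\,r_I(x^k),\qquad y_i^k:=0\ \ (i\notin I).\tag{2.2}$$

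Put $\rho_k:=\rho(A_I^TM_{II}A_I)$, with $\rho_k=0$ if $I=\emptyset$. By [6, Theorem 4.1], the iterates converge to a point of $L$ under cyclic control if, for some $\epsilon>0$,

$$\lambda_k\ge\epsilon\quad\text{and}\quad\lambda_k\rho_k\le2-\epsilon\qquad\text{for all }k.\tag{2.3}$$

Multiplying the inequalities by positive numbers does not change this class of algorithms, since the factors can be absorbed in the weights.

The next lemma is the Fejér estimate of [6], written for a reference point that need not be feasible.

LEMMA 2.1. *Let $z\in\mathbb R^n$. Under* (2.3),

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\epsilon\langle y^k,r(x^k)\rangle+2\langle y^k,r(z)\rangle.\tag{2.4}$$

*If $\lambda_k\rho_k\le1$ and $s:=\|x^{k+1}-x^k\|$, then*

$$\|x^{k+1}-z\|^2-\|x^k-z\|^2\le-s^2+2s\,d(z,L_I)\le d(z,L_I)^2.\tag{2.5}$$

*Proof.* The left-hand side of (2.5) equals $s^2-2\langle y^k,r(x^k)-r(z)\rangle$, and $s^2\le\lambda_k\rho_k\langle y^k,r(x^k)\rangle$. Since $y^k\ge0$, (2.1) gives $\langle y^k,r(z)\rangle\le s\,d(z,L_I)$. ∎

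To see what is at stake, consider the thin wedge given by $a^1=(1,\tau)$, $a^2=(-1,\tau)$, and $b=0$, with $\tau>0$ small. The matrix

$$M=(AA^T)^{-1}=\frac1{4\tau^2}\begin{pmatrix}1+\tau^2&1-\tau^2\\1-\tau^2&1+\tau^2\end{pmatrix}$$

is nonnegative. If both inequalities are violated, then $\rho_k=1$ and one step reaches $L$. If only one is violated, then $\rho_k\approx1/(4\tau^2)$ and the step is an ordinary relaxed projection.

The long step is thus available only in a sector of angle about $2\tau$. In general, the cycle has to steer the iterate into such sectors without knowing $b$ or the iterate, and the steering problem may itself be ill-conditioned.

## 3. Weights that precondition linear inequalities.

We use the relaxation rule

$$\lambda_k:=1/\max\{1,\rho_k\},\tag{3.1}$$

which takes finitely many values and hence satisfies (2.3).

DEFINITION 3.1. *A finite list of weights, with repetitions allowed, is a* halving cycle *for $A$ if one pass through it with rule* (3.1) *reduces $d(x,L)$ by at least one half, for every $b$ with $L\neq\emptyset$ and every starting point $x$.*

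Let $\kappa(A)$ be the largest spectral condition number $\operatorname{cond}(A_S)$ over all sets $S$ of linearly independent rows. Our main result is the following.

THEOREM 3.1. *For every $n$ there is a number $c(n)$ such that every $m\times n$ matrix $A$ with nonzero rows has a halving cycle of length at most*

$$m^{2n}\,\bigl(2+\log\kappa(A)\bigr)^{c(n)}.$$

The proof, in section 4, is by contradiction and gives no explicit value of $c(n)$.

An exponential dependence on $n$ cannot be avoided. Let $n\ge3$ and $m=2n-2$, and let the entries of $z^1,\dots,z^m\in\mathbb R^{n-1}$ be algebraically independent over $\mathbb Q$. Call an $n$-element set $S$ a *positive circuit* if $\sum_{i\in S}\omega_iz^i=0$ for some $\omega>0$, and let $N$ be the number of positive circuits. For $0<\tau\le1$ let $A_\tau$ have the rows $(z^i,\tau)$. Then $\kappa(A_\tau)$ is of order $1/\tau$.

THEOREM 3.2. *There are $c,C>0$, depending only on the vectors $z^i$, such that the following hold for every $A_\tau$.*

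(i) *For any family of weights with fewer than $N$ distinct nondiagonal members, there are $b$ and $x^0$ with $d(x^0,L)=1$ such that $d(x^k,L)\ge1/2$ for all $k\le c\,\epsilon/\tau^2$. This holds for every control and all relaxation parameters satisfying* (2.3).

(ii) *There is a halving cycle of length at most $(2+\log(1/\tau))^C$ with at most $N$ distinct nondiagonal members.*

*Moreover, the vectors $z^i$ can be chosen so that $N\ge2^n/(4n)$.*

This is proved in section 5. Relaxation bounds that ignore the violated set are treated in section 6.

## 4. Proof of the preconditioning theorem.

The construction alternates long steps along surrogate constraints with inner cycles that repair the damage done by those steps. Nested schedules of this general kind were used for unconstrained multiscale minimization in [11]. The additional problem here is that a surrogate constraint can be used only while all its constituents are violated.

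We first set up an asymptotic notation in which powers of a logarithm cost nothing. Fix a free ultrafilter on the positive integers and numbers $\ell_\nu\ge2$. All numbers, vectors, matrices, and lists below are sequences indexed by $\nu$. A relation is said to hold if the set of $\nu$ for which it holds belongs to the ultrafilter. An object with finitely many possible values may then be treated as constant.

For nonnegative $a,a'$ we write

- $a\lesssim a'$ if $a\le\ell^ka'$ for some fixed integer $k$;
- $a\ll a'$ if $a\le\ell^{-k}a'$ for every fixed integer $k$.

At least one of $a\ll a'$ and $a'\lesssim a$ always holds. The symbol $o(a)$ denotes a quantity of norm $\ll a$.

An inequality proved for every sequence of starting data holds uniformly in those data, since otherwise we could select a counterexample for each $\nu$. It may therefore be applied at every stage of a run whose length depends on $\nu$.

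A *word* is a list of weights of length $\lesssim1$ that depends only on the matrix. It is run once, with rule (3.1). A matrix is *tame* if it has a fixed number $p$ of rows, these are linearly independent, and $\log\operatorname{cond}(A)\lesssim1$. Row submatrices of a tame matrix are tame.

PROPOSITION 4.1. *Let $A$ be tame, with row set $S$. There are a word, all of whose blocks are proper subsets of $S$, and a weight $(S,M)$ with the following property. Suppose that*

$$d(x,L_S)>0\quad\text{and}\quad d(x,L_I)\ll d(x,L_S)\ \text{ for all }I\subsetneq S.\tag{4.1}$$

*Then the word takes $x$ to a point $x'$ with $r(x')>0$, and the step with $(S,M)$ from $x'$ has length at least $d(x',L_S)/3$.*

We prove this by induction on $p=|S|$. For $p=1$, take the empty word and $M=1/\|a^1\|^2$. From now on, let $p\ge2$ and assume the proposition for fewer than $p$ rows.

For nonempty $I\subseteq S$ define

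$$\mu(I):=\min\{\|A^Ty\|\mid y\ge0,\ \operatorname{supp}y\subseteq I,\ \|y\|_1=1\}>0,$$

and let $v^I$ be a minimizer. By (2.1),

$$\langle v^I,r(x)\rangle/\mu(I)\ \le\ d(x,L_I)\ \le\ \max_i r_i(x)_+/\mu(I).\tag{4.2}$$

Let $\Gamma:=AA^T$ have eigenvalues $\sigma_1^2\ge\dots\ge\sigma_p^2$ and orthonormal eigenvectors $q^1,\dots,q^p$. Call $j\in\{0,\dots,p-1\}$ a *gap* if $j=0$ or $\sigma_{j+1}\ll\sigma_j$. Let $\Pi_j$ be the orthogonal projector onto the span of $q^{j+1},\dots,q^p$, and put

$$\|w\|_{(j)}^2:=\sum_{l=1}^p\min\{1,\sigma_{j+1}/\sigma_l\}^2\langle w,q^l\rangle^2.$$

Then

$$\|\Pi_jw\|\le\|w\|_{(j)}\le\|w\|\le\operatorname{cond}(A)\|w\|_{(j)},\qquad\|A\xi\|_{(j)}\le\sigma_{j+1}\|\xi\|.\tag{4.3}$$

Our aim is to make all residuals nearly equal. Given a level $\eta\ge0$, put $w(x):=r(x)-\eta\mathbf 1$. We write $w$ and $w'$ for the values of this vector before and after a word.

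LEMMA 4.2. *Let $j\ge1$ be a gap. If all blocks $I$ of a word satisfy $\mu(I)\gtrsim\sigma_j$, then*

$$\|\Pi_j(w'-w)\|\ll\|w\|_{(j)}+\eta,$$

*and the same holds at all intermediate iterates.*

*Proof.* Put $R:=\|w\|_{(j)}+\eta$ and $z:=x-A^+(w-\Pi_jw)$, where $x$ is the starting point and $A^+$ is the pseudoinverse. Then $\|x-z\|\le R/\sigma_{j+1}$ and $w(z)=\Pi_jw$. By (4.2), $d(z,L_I)\lesssim R/\sigma_j$ for every block $I$ of the word.

By (2.5), all iterates lie within distance $\lesssim R/\sigma_{j+1}$ of $z$. Each step $-A^Ty$ therefore has

$$\|y\|_1\le\|A^Ty\|/\mu(I)\lesssim R/(\sigma_j\sigma_{j+1}).$$

It changes $\Pi_jw$ by $-\Pi_j\Gamma y$, whose norm is at most $\sigma_{j+1}^2\|y\|_1\lesssim R\sigma_{j+1}/\sigma_j$. There are $\lesssim1$ steps and $j$ is a gap. ∎

PROPOSITION 4.3. *Let $j$ be a gap, with $\|A^T\mathbf 1\|\ll\sigma_j$ if $j\ge1$. There is $C_j\lesssim1$ such that, for every accuracy $\delta=\ell^{-k}$, some word satisfies*

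$$\|w'\|\le C_j\|\Pi_jw\|+\delta\,(\|w\|_{(j)}+\eta)\tag{4.4}$$

*for all $b$, all starting points, and all $\eta\ge0$. The word is empty if $j=0$. Otherwise its blocks satisfy $\mu(I)\gtrsim\sigma_j$.*

*Proof.* For $j=0$ take $C_0=1$. Let $j\ge1$, let $i$ be the preceding gap, and assume the assertion for $i$. Put $\sigma:=\sigma_j$ and $E:=\Pi_i-\Pi_j$. There is no gap between $i$ and $j$, so $\sigma_{i+1}\lesssim\sigma$.

*Step* 1 (*choice of surrogate constraints*). Let $\mathcal F$ be the family of inclusion-minimal nonempty sets $I$ with $\mu(I)\lesssim\sigma$.

Consider any $y\ge0$ with $\|y\|_1\le2p$ and $\|A^Ty\|\lesssim\sigma$. As long as its support contains some $I\in\mathcal F$, subtract the largest multiple of $v^I$ that keeps it nonnegative. This stops after at most $p$ subtractions. The remainder $y'$ satisfies $\|A^Ty'\|\lesssim\sigma$, and either $y'=0$ or $\mu(\operatorname{supp}y')\gg\sigma$. Hence $y'=o(1)$.

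Decompose in this way the nonnegative vectors $\mathbf 1\pm q^l$, $i<l\le j$, and average the results. We obtain coefficients $\beta_I\ge0$ with

$$\sum_{I\in\mathcal F}\beta_Iv^I=\mathbf 1+o(1),\qquad\sum_{I\in\mathcal F}\beta_I\le p.\tag{4.5}$$

Let $u$ be a unit vector in the range of $E$. Since $\|E\mathbf 1\|\le\|A^T\mathbf 1\|/\sigma\ll1$, one of the vectors $\mathbf 1\pm q^l$ has inner product at least $p^{-1/2}-o(1)$ with $u$. The coefficients in its decomposition are at most $2p\beta_I$. Thus $\sum\beta_I\langle v^I,u\rangle_+\ge p^{-3/2}/4$, and Cauchy's inequality yields

$$\sum_{I\in\mathcal F}\beta_I\langle v^I,u\rangle_+^2\ge\frac{\|u\|^2}{16p^4}\qquad\text{for all $u$ in the range of }E.\tag{4.6}$$

Let $\mathcal F'$ consist of those $I\in\mathcal F$ with $\mu(I)\gtrsim\sigma$. These are proper subsets of $S$, because $\mu(S)\le\|A^T\mathbf 1\|\ll\sigma$. For the other members of $\mathcal F$ we have $Ev^I=o(1)$. In particular, $\mathcal F'\neq\emptyset$ by (4.6).

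*Step* 2 (*simulating one surrogate step*). Let $\alpha$ be a negative power of $\ell$, to be taken sufficiently small. In the rest of this proof, $O(\cdot)$ hides a power of $\ell$ that is independent of $\alpha$, $\delta$, and the starting data.

Fix $\theta>0$ with $\theta\sigma_1^2\ll1$. For $I\in\mathcal F'$ and $v:=v^I$, let the word $W_I$ consist of

(a) the word of Proposition 4.1 for $A_I$;

(b) one step with block $I$ and matrix $\alpha\beta_I\sigma^{-2}v_Iv_I^T+\theta\,\mathrm{Id}$;

(c) the word for the gap $i$ with accuracy $\alpha^2$.

Start $W_I$ at $x$ and put $R:=\|w(x)\|+\eta$. We may assume $R>0$, since otherwise nothing moves. We claim that (a) and (b) together produce the displacement

$$-\alpha\beta_I\sigma^{-2}\langle v,r(x)\rangle_+A^Tv+o(R/\sigma).\tag{4.7}$$

By minimality of $I$ and (4.2), $d(x,L_J)\ll R/\sigma$ for every $J\subsetneq I$. So (2.5), with $z=x$, shows that (a) moves the point by $o(R/\sigma)$. This changes $\langle v,r\rangle$ by $o(R)$.

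Suppose first that all inequalities of $I$ are violated after (a). For small $\alpha$ the spectral radius in (b) is at most $1$, so the relaxation is $1$. The current residual has norm $\lesssim R\sigma_1/\sigma$, so the term $\theta\,\mathrm{Id}$ contributes $o(R/\sigma)$. This gives (4.7).

Otherwise, (2.5) shows that the total displacement in (a) and (b) is $o(R/\sigma)$. In this case also $\langle v,r(x)\rangle_+\ll R$. For if not, (4.2) would give $d(x,L_I)\gtrsim R/\sigma$, so (4.1) would hold for $A_I$, and all of $I$ would be violated after (a). Thus (4.7) holds in both cases.

By (4.3) and (4.7), parts (a) and (b) change $w$ by $O(\alpha R)$ in the norm $\|\cdot\|_{(i)}$. Part (c) changes $\Pi_iw$ by $o(R)$, by Lemma 4.2, and it is empty if $i=0$. Also $v-\Pi_iv=o(1)$, since its norm is at most $\mu(I)/\sigma_i$ when $i\ge1$. Hence

$$\langle v,r(x)\rangle=\eta+\langle v,\Pi_iw\rangle+o(R).$$

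For the whole word $W_I$ we conclude, using (4.4) for the gap $i$, that

$$\Pi_iw'=\Pi_iw-\alpha\beta_I\sigma^{-2}\bigl(\eta+\langle v,\Pi_iw\rangle\bigr)_+\Pi_i\Gamma v+o(R),\tag{4.8}$$

$$\|w'\|\le C_i\|\Pi_iw'\|+O(\alpha^2R).\tag{4.9}$$

In particular, $\Pi_iw$ changes by $O(\alpha R)$, and the new value of $R$ is $O(R)$.

*Step* 3 (*one round*). A *round* is the concatenation of the at most $2^p$ words $W_I$, $I\in\mathcal F'$. Put $u:=Ew$, so that $\Pi_iw=u+\Pi_jw$, and define

$$h(u):=\sum_{I\in\mathcal F}\beta_I\Bigl[\bigl(\eta+\langle v^I,u\rangle\bigr)_+-\eta\Bigr]v^I.$$

Apply $E$ to (4.8) and sum over a round. Including the sets in $\mathcal F\setminus\mathcal F'$ costs $o(R)$. So does subtracting $\eta$ in the brackets, by (4.5) and $E\mathbf 1=o(1)$. Therefore a round gives

$$u'=u-\alpha\sigma^{-2}E\Gamma h(u)+O\bigl(\alpha\|\Pi_jw\|+\alpha^2R\bigr).\tag{4.10}$$

The bracket in $h(u)$ equals $\max\{\langle v^I,u\rangle,-\eta\}$. Since $\eta\ge0$, (4.5) and (4.6) give

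$$\|h(u)\|\le p\|u\|,\qquad\langle h(u),u\rangle\ge\|u\|^2/(16p^4).$$

On the range of $E$ use the norm $\|u\|_*:=\sigma\langle u,\Gamma^{-1}u\rangle^{1/2}$, which is within a factor $O(1)$ of $\|u\|$. Then

$$\|u-\alpha\sigma^{-2}E\Gamma h(u)\|_*^2=\|u\|_*^2-2\alpha\langle h(u),u\rangle+O(\alpha^2\|u\|^2)\le(1-c\alpha)^2\|u\|_*^2$$

for small $\alpha$, where $0<c\le1$ depends only on $p$.

*Step* 4 (*many rounds*). Let $w^k$, $U_k$, and $R_k$ be the values of $w$, $\|u\|_*$, and $R$ after $k$ rounds. Let $\bar s$ be the largest value of $\|\Pi_jw\|$ during the run. By (4.9) and (4.10), there is $C=O(1)$ with

$$U_{k+1}\le(1-c\alpha)U_k+C(\alpha\bar s+\alpha^2R_k),\qquad\|w^{k+1}\|\le C(U_{k+1}+\bar s+\alpha^2R_k).\tag{4.11}$$

Put $V_k:=U_k+c\alpha\|w^k\|/(4C)$. Since $R_k=\|w^k\|+\eta$, for small $\alpha$ these inequalities imply

$$V_{k+1}\le(1-c\alpha/2)V_k+O(\alpha\bar s+\alpha^2\eta).$$

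As $A$ is tame, there is an integer $K\lesssim1$ with $(1-c\alpha/2)^K\operatorname{cond}(A)\le\alpha$. Our word consists of $K+1$ rounds. By (4.3), both $V_K$ and $V_{K+1}$ are

$$O\bigl(\bar s+\alpha(\|w^0\|_{(j)}+\eta)\bigr).$$

Since $\alpha^2R_K=O(\alpha V_K+\alpha^2\eta)$, the second inequality of (4.11) gives the same bound for $\|w^{K+1}\|$.

Every block used is either a subset of a member of $\mathcal F'$ or a block of a word for the gap $i$. Hence all blocks satisfy $\mu\gtrsim\sigma$, and Lemma 4.2 gives

$$\bar s\le\|\Pi_jw^0\|+o(\|w^0\|_{(j)}+\eta).$$

The factors hidden in $O(\cdot)$ do not depend on $\alpha$. So (4.4) follows on taking $\alpha$ small in terms of $\delta$. ∎

*Proof of Proposition* 4.1. Let $e^1,\dots,e^p$ be the columns of $A^+$, and put $g:=e^1/\|e^1\|$. Call $A$ a *needle* if $e^l/\|e^l\|=g+o(1)$ for all $l$. For any point $x$, put

$$\bar x:=A^+r(x)=\sum_lr_l(x)e^l,$$

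and note that $\|\bar x\|\ge d(x,L_S)$.

We first show that (4.1) forces $A$ to be a needle, with $\bar x/\|\bar x\|=g+o(1)$. Let $x^{(l)}$ be the projection of $x$ onto $L_{S\setminus\{l\}}$, and let $y$ attain the maximum in (2.1) for $L_S$. By (4.1), $\langle y,r(x^{(l)})\rangle>0$ for each $l$.

The matrix $P$ with rows $r(x^{(l)})$ thus has nonpositive off-diagonal entries and satisfies $Py>0$ with $y\ge0$. Such a matrix has a nonnegative inverse [3, Chapter 6, Theorem 2.3]. Hence each $e^k$ is a nonnegative combination of the vectors $\bar x^{(l)}=\bar x+o(\|\bar x\|)$, which proves the claim.

If $A$ is not a needle, there is therefore nothing to prove. If it is, multiply its $l$th inequality by $\langle g,e^l\rangle$. The ratios of these factors are at most $2\operatorname{cond}(A)$, so the matrix stays tame. After this scaling,

$$\langle g,e^l\rangle=1,\qquad A^+=g\mathbf 1^T+o(1),\qquad A^T\mathbf 1=g.$$

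It follows that $\sigma_p=p^{-1/2}+o(1)$ and $\sigma_{p-1}\gg1$. Proposition 4.3 applies with $j=p-1$, and we take its word for $\delta=\ell^{-2}\le1/4$. Its blocks are proper subsets of $S$, because $\mu(S)\le1\ll\sigma_{p-1}$.

Under (4.1), choose $\eta:=\|\bar x\|/p$. Then

$$\|w\|_{(p-1)}=\sigma_p\Bigl\|\bar x-\eta\sum_le^l\Bigr\|\ll\eta.$$

So (4.4) gives $\|w'\|<\eta$, and hence $r(x')>0$.

Finally, take $M:=\frac12\mathbf 1\mathbf 1^T+\theta\,\mathrm{Id}$ with $0<\theta\sigma_1^2\ll1$. Then $A^TMA=\frac12gg^T+o(1)$, and the step from $x'$ is $-A^TMA\bar x'$. As $\bar x'$ is a positive combination of the vectors $e^l=g+o(1)$, this step has length $(\frac12+o(1))\|\bar x'\|\ge d(x',L_S)/3$. The induction is complete. ∎

*Proof of Theorem* 3.1. We first show that, for some $k(p)$, every matrix with $p$ rows and rank $p$ has a halving cycle of length at most $(2+\log\operatorname{cond}A)^{k(p)}$. If not, there are such matrices $A_\nu$ with no halving cycle of length at most $\ell_\nu^{\,\nu}$, where $\ell_\nu:=2+\log\operatorname{cond}A_\nu$. This sequence is tame.

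For each nonempty set $S$ of rows, take the word of Proposition 4.1 for $A_S$ followed by its weight $(S,M)$. Let $W$ be the concatenation of these words. Run $W$ from a point $x$ with $D:=d(x,L)>0$, and suppose that its longest step is $\ll D$. Then all iterates equal $x+o(D)$.

Choose $S$ minimal with $d(x,L_S)\gtrsim D$. Condition (4.1) holds when the word for $A_S$ begins, so the step with $(S,M)$ has length $\gtrsim D$. This is a contradiction. Hence the longest step is $\gtrsim D$. Choosing nearly worst data $(b,x)$ for each $\nu$ shows that it is at least $\ell^{-k}D$, with one $k$ for all data.

By (2.5), $W$ multiplies $d(x,L)^2$ by at most $1-\ell^{-2k}$. So $\lceil2\ell^{2k}\rceil$ copies of $W$ form a halving cycle of length $\lesssim1$, contrary to the choice of $A_\nu$.

Now let $A$ be any $m\times n$ matrix with nonzero rows. Concatenate the halving cycles of its at most $m^n$ independent row sets. The resulting list has length

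$$T_0\le m^n(2+\log\kappa(A))^{\max_{p\le n}k(p)}.$$

Given $x$, Carathéodory's theorem, applied to the normal cone at the projection of $x$ onto $L$, provides an independent set $S$ with $d(x,L_S)=d(x,L)=:D$. The distance to $L$ never increases, so the cycle for $S$ ends within $D/2$ of $L_S$.

The path therefore has length at least $D/2$, and its squared step lengths sum to at least $D^2/(4T_0)$. By (2.5), $6T_0$ copies of the list form a halving cycle. Its length $6T_0^2$ has the required form. ∎

## 5. The number of nondiagonal weights.

*Proof of Theorem* 3.2. Let $Z$ have the rows $z^i$. Any $n-1$ of them are linearly independent. So each $n$-element set $S$ has a linear dependence $\omega^S$, unique up to scale, and it has no zero entry.

(i) Extend weight matrices by zeros to order $m$. Say that a positive semidefinite $M$ is *$\gamma$-adapted* to a set $I$ if

$$\operatorname{tr}(Z_I^TM_{II}Z_I)<\gamma\operatorname{tr}M_{II}.$$

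For small $\gamma>0$, no matrix is $\gamma$-adapted to a set of fewer than $n$ indices, and no diagonal matrix is $\gamma$-adapted to any set.

We claim that, for small $\gamma$, no matrix is $\gamma$-adapted to two positive circuits $S\ne S'$. Otherwise take such matrices with $\gamma\to0$. Then $M_{SS}/\operatorname{tr}M_{SS}$ tends to $\omega^S(\omega^S)^T/\|\omega^S\|^2$, and likewise for $S'$. Since $m=2n-2$, the two sets share two indices $i\ne j$. The limit of $M_{ii}/M_{jj}$ shows that

$$\omega^S_i/\omega^S_j=\omega^{S'}_i/\omega^{S'}_j.\tag{5.1}$$

Both sides are rational functions of the entries of $Z$ with rational coefficients, so (5.1) must be an identity. Take $k\in S\setminus S'$ and replace $z^k$ by $z^k+tz^i$. This replaces $\omega_i^S$ by $\omega^S_i-t\omega^S_k$ and changes nothing else in (5.1), a contradiction.

Fix such a $\gamma$. With fewer than $N$ nondiagonal weights, there is a positive circuit $S$ such that no weight is $\gamma$-adapted to any subset of $S$. For every weight and every violated set $I\subseteq S$ we then have $\rho(A_I^TM_{II}A_I)\ge(\gamma/n)\rho(M_{II})$. By (2.2) and (2.3), a step with such a violated set satisfies

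$$\|y^k\|^2\le(2n/\gamma)\langle y^k,r(x^k)\rangle.\tag{5.2}$$

Put $b_i:=0$ for $i\in S$ and $b_i:=\|a^i\|$ otherwise, and let $x^0:=(0,\dots,0,1)$. Combining the inequalities of $S$ with the positive coefficients $\omega^S$ shows that $0\in L\subseteq\{x\mid x_n\le0\}$. Thus $d(x^0,L)=1$.

By (2.4) with $z=0$, the iterates stay in the unit ball, so only inequalities of $S$ are ever violated. The same estimate gives $\sum_k\langle y^k,r(x^k)\rangle\le1/\epsilon$. From (5.2) and Cauchy's inequality,

$$d(x^k,L)\ge x_n^k=1-\tau\sum_{l<k}\|y^l\|_1\ge1-\tau n\sqrt{2k/(\gamma\epsilon)}.$$

This proves (i) with $c=\gamma/(8n^2)$.

(ii) Repeat the proof of Theorem 3.1 for the row submatrices of $A_\tau$, with $\ell=2+\log(1/\tau)$. Admit only cycles that have at most one distinct nondiagonal weight for each positive circuit and no other nondiagonal weights. We must check that the words constructed there are of this kind.

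Sets that are not needles can be omitted from $W$, and single rows give diagonal weights. A needle $S$ with at least two rows has condition number $\gg1$. Therefore $|S|=n$ and $\tau\ll1$.

Normalize $\omega^S$ to have sum $1$. The $l$th column of $A_S^{-1}$ has last entry $\omega^S_l/\tau$, and its other entries do not depend on $\tau$. So $S$ is a positive circuit, and the scaling factors in the proof of Proposition 4.1 have bounded ratios.

Consequently $\sigma_1\lesssim\sigma_{n-1}$ after scaling, and the only gaps are $0$ and $n-1$. The family $\mathcal F$ in Proposition 4.3 then consists of singletons. The only nondiagonal weight used for $S$ is the final one, $(S,M)$.

For the last assertion we use random sign changes, as in Wendel [16]. Replace each $z^i$ independently by $\pm z^i$. Every $n$-element set becomes a positive circuit with probability $2^{1-n}$. Some choice of signs therefore gives

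$$N\ge2^{1-n}\binom{2n-2}{n}\ge\frac{2^n}{4n}.\qquad∎$$

## 6. The case of a uniform relaxation bound.

Now let there be a single block, containing all rows. Let $\rho_*(M)$ be the maximum of $\rho(A_I^TM_{II}A_I)$ over all sets $I$ that occur as the violated set of some point in some consistent system with matrix $A$. A constant relaxation parameter obeys the upper bound in (2.3) for all such systems and points exactly when it is at most $(2-\epsilon)/\rho_*(M)$.

Put $\phi(x):=\langle r(x)_+,Mr(x)_+\rangle^{1/2}$ and

$$K(M):=\rho_*(M)\,\sup_{x\notin L}\frac{d(x,L)^2}{\phi(x)^2}.$$

This number is finite by Hoffman's error bound [10].

It determines the worst-case iteration count up to constants. With $\lambda_k=1/\rho_*(M)$, Lemma 2.1 shows that each step multiplies $d(x,L)^2$ by at most $1-1/K(M)$. Conversely, suppose that $\lambda_k\le(2-\epsilon)/\rho_*(M)$. We have

$$\langle y^k,r(x^k)\rangle=\lambda_k\phi(x^k)^2,\qquad\langle y^k,r(x^0)\rangle\le\lambda_k\phi(x^k)\phi(x^0).$$

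So (2.4) with $z=x^0$ gives $\|x^k-x^0\|^2\le2k\,\phi(x^0)^2/(\epsilon\rho_*(M))$. In the worst case, halving the distance thus takes at least $\epsilon K(M)/8$ steps.

THEOREM 6.1. *For every $A$ with nonzero rows and every symmetric positive definite $M$ with nonnegative entries, there is a diagonal matrix $D$ with*

$$D\succeq M\quad\text{and}\quad\rho(A^TDA)\le2\pi\,\rho_*(M).$$

*Consequently $K(D)\le2\pi K(M)$ for every consistent right-hand side. The constant $2\pi$ is best possible in both assertions.*

*Proof.* We use Schur's test. For every vector $\zeta>0$,

$$D_\zeta:=\operatorname{diag}\bigl((M\zeta)_i/\zeta_i\bigr)\succeq M,\tag{6.1}$$

because $\langle\xi,(D_\zeta-M)\xi\rangle=\frac12\sum_{i,j}M_{ij}\zeta_i\zeta_j(\xi_i/\zeta_i-\xi_j/\zeta_j)^2$.

Let $D$ range over the diagonal matrices with $D\succeq M$, and let $X$ range over the positive semidefinite matrices of trace $1$. The minimax theorem gives

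$$\min_D\rho(A^TDA)=\max_X\,\inf_D\sum_iD_{ii}\langle a^i,Xa^i\rangle.$$

The minimum is attained because the rows are nonzero. Fix $X$ and put $\zeta_i:=\langle a^i,Xa^i\rangle^{1/2}$. Using $D_{\zeta+t\mathbf 1}$ and letting $t\downarrow0$, we see that the infimum is at most $\langle\zeta,M\zeta\rangle$.

We bound this by Gaussian averaging, as in the proof of the little Grothendieck inequality; see [15]. Let $\xi$ be a centered Gaussian vector with covariance $X$. Then $\zeta=\sqrt{2\pi}\;\mathbb E(A\xi)_+$. The support of $(A\xi)_+$ is the violated set of $\xi$ in the consistent system $Ax\le0$. By Jensen's inequality,

$$\langle\zeta,M\zeta\rangle\le2\pi\,\mathbb E\langle(A\xi)_+,M(A\xi)_+\rangle\le2\pi\rho_*(M)\,\mathbb E\|\xi\|^2=2\pi\rho_*(M).$$

This proves the first assertion. The second follows since $\rho_*(D)\le\rho(A^TDA)$.

For sharpness, fix $\delta>0$. If $z$ is uniform on the sphere of radius $\sqrt{n-1}$ in $\mathbb R^{n-1}$ and $u$ is a unit vector, then $\mathbb E\langle z,u\rangle_+\to(2\pi)^{-1/2}$ as $n\to\infty$. For large $n$ we can therefore choose a finite, centrally symmetric spanning set $z^1,\dots,z^m$ on this sphere with

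$$\frac1m\sum_i\langle z^i,u\rangle_+\le(2\pi)^{-1/2}+\delta\qquad\text{for all unit vectors }u.$$

Take $a^i=(z^i,\tau)$, $b=0$, and $M=m^{-2}\mathbf 1\mathbf 1^T+\tau\,\mathrm{Id}$. Then

$$\limsup_{\tau\to0}\rho_*(M)\le\bigl((2\pi)^{-1/2}+\delta\bigr)^2.$$

For $x=(u,s)$, let $\psi$ be the mean of the numbers $r_i(x)_+$. Then $\tau s_+\le\psi\le\phi(x)$. Lower $s$ to $\min\{s,0\}$ and apply Hoffman's bound in the variable $u$. This gives $d(x,L)\le(1/\tau+H)\phi(x)$, with $H$ independent of $\tau$. Hence

$$\limsup_{\tau\to0}\tau^2K(M)\le\bigl((2\pi)^{-1/2}+\delta\bigr)^2.$$

Now let $D$ be any positive diagonal matrix, normalized to have trace $1$. The point $(0,1)$ has distance $1$ from $L$ and residual $\tau\mathbf 1$. Moreover,

$$\rho_*(D)\ge\frac1{n-1}\sum_iD_{ii}\|z^i\|^2=1.$$

Thus $\tau^2K(D)\ge1$. Letting $\delta\to0$ completes the proof. ∎

## 7. Applications.

*Example* 7.1. Let $A$ have integer entries of absolute value at most $2^\beta$. An independent set $S$ of rows has $\det(A_SA_S^T)\ge1$ and largest singular value at most $n2^\beta$. Hence $\kappa(A)\le(n2^\beta)^n$. By Theorem 3.1, for fixed $n$ there is a halving cycle whose length is polynomial in $m$ and $\beta$.

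Diagonal weights cannot achieve this under rule (3.1), even for the two rows $(\pm2^\beta,1)$. The argument for Theorem 3.2(i), applied to the single positive circuit of this wedge, shows that they need at least a constant times $4^\beta$ steps.

*Example* 7.2. For nonnegative matrices, such as those of tomography, the factor $2\pi$ disappears, and the diagonal weights can be taken from the oblique projection methods of [7].

A sparsity pattern oriented (SPO) family consists of numbers $g_{ij}\ge0$ with $\sum_ig_{ij}=1$ that vanish exactly where $a^i_j=0$. Its diagonal weighting algorithm [6, Algorithm 2.2] uses the matrix $D$ given by

$$D_{ii}^{-1}=\sum_{j:\,a^i_j\ne0}(a_j^i)^2/g_{ij}.\tag{7.1}$$

CAV is the case in which the nonzero $g_{ij}$ in each column are equal. As in Lent's lemma [6, Lemma 7.1], Cauchy's inequality gives $AA^T\preceq D^{-1}$, that is, $\rho(A^TDA)\le1$.

THEOREM 7.1. *Let $A$ have nonnegative entries and no zero row or column. Let $M$ be symmetric positive definite with nonnegative entries, scaled so that $\rho(A^TMA)=1$. Then there is an SPO family whose matrix* (7.1) *satisfies $D\succeq M$.*

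*Proof.* Apply the Perron–Frobenius theorem to the irreducible diagonal blocks of the symmetric matrix $A^TMA$. This gives $\xi>0$ with $A^TMA\xi\le\xi$. Put

$$\zeta:=A\xi>0,\qquad y:=M\zeta>0,\qquad g_{ij}:=a_j^iy_i/(A^Ty)_j.$$

These numbers form an SPO family. Since $A^Ty\le\xi$,

$$D_{ii}^{-1}=\sum_ja^i_j(A^Ty)_j/y_i\le\zeta_i/y_i.$$

Hence $D\succeq D_\zeta\succeq M$ by (6.1). ∎

In particular, the ratio of the largest to the smallest nonzero eigenvalue is no greater for $A^TDA$ than for $A^TMA$. So, for the simultaneous solution of equations with a nonnegative matrix, no nonnegative weight matrix gives a better condition number than can be obtained from generalized oblique projections.
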